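\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Pil}{\mathcal{P}}

\title{The Exact Regret Guaranteed by the Number of Observed Rewards in Nonparametric Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit problem with covariates and delayed rewards, let $q(n)$ be the expected number of rewards observed by time $n$. We ask what is the best regret guarantee, for fixed mean reward functions $f$, that depends on the delays only through $q$. The answer is $C(f)/q(n)$ per round, where $C(f)$ is a nonparametric Lai--Robbins constant. One randomized rule, which is told nothing about the delays, attains this bound however slowly $q(n)$ grows. For normal errors, the constant cannot be improved when the missing rewards are lost rather than late. The result holds for ordinary regret when the arms are separated, and for regret beyond a tolerance for all H\"older mean functions.
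\end{abstract}

\section{Introduction}

Sequential allocation has been studied since \citet{robbins}. In its clinical form, patients arrive one at a time, each with a covariate, and each is given one of $\ell$ treatments (arms). The regret of a round is the mean reward lost by not giving that patient the best arm. Without covariates, \citet{lai} showed that the optimal total regret on a fixed problem is an explicit constant times $\log n$. \citet{graves} expressed the constant for structured problems as the value of a linear program, which \citet{magureanu} worked out for Lipschitz rewards with finitely many arms and contexts. For a continuum of covariates, \citet{yangzhu} proved strong consistency of a randomized nonparametric rule, and \citet{perchet} give minimax rates.

Outcomes are often late, and some never come. Most regret bounds for this situation are of two kinds. The first assumes that the delay distribution does not change with time \citep{vernade,manegueu,lancewicki}, so that a positive fraction of the rewards is observed. The second allows general delays, but adds a penalty such as the largest number of outstanding rewards or the square root of the total delay \citep{joulani,masoudian,liu}. These penalties are of order $n$ when most rewards are still missing at time $n$.

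\citet{arya1} go beyond both settings. They let the delay of round $j$ have its own distribution function $G_j$, possibly with mass at infinity. They prove strong consistency provided that
\[
q(n)=\sum_{j=1}^n G_j(n-j)
\]
grows faster than $\log n$, for instance like $n^\alpha\log^\beta n$. The observed fraction may therefore tend to zero, and the condition makes no distinction between a late reward and a lost one. In a sequel, \citet{arya2} tie the exploration probability to the number of rewards observed and again prove consistency.

This suggests a question that does not appear to have been asked: \emph{exactly how much does $q$ alone guarantee?} We show that it guarantees regret $(C(f)+o(1))/q(n)$ in round $n+1$, and hence total regret
\begin{equation}\label{law}
(C(f)+o(1))\sum_{j<n}\frac1{1+q(j)} .
\end{equation}
A single rule achieves this for all delay distributions (Theorem~\ref{upper} and Corollary~\ref{cor}). No uniformly good rule does better when the missing rewards are lost (Theorem~\ref{lower}). Without delays or covariates, \eqref{law} is the formula of Lai and Robbins. When $q(n)\sim n^\alpha\log^\beta n$ with $\alpha<1$, the same constant multiplies $n/\{(1-\alpha)q(n)\}$, so a Lai--Robbins law persists where the regret is polynomial or almost linear.

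Several ingredients are borrowed. Exploring according to an estimated linear program, testing the conclusion, and falling back on a safe procedure is a known plan for undelayed bandits; see \citet{ls17}, \citet{combes} and \citet{dong}. Regret beyond a tolerance is the lenient regret of \citet{merlis}. Indexing exploration by the number of observed rewards follows \citet{arya2}, and the lower bound rests on the usual change of measure. Per-round bounds of order $1/n$, without delays, covariates or the sharp constant, are given by \citet{auer} and \citet{zhan}. The difficulty here is to obtain the sharp constant in every round, when each arriving reward may stem from a decision made with arbitrarily old information.

\section{Problem setup}

There are $\ell\ge2$ arms. The covariates $X_1,X_2,\dots$ are i.i.d.\ with unknown law $P_X$ on a known closed set $\X\subseteq[0,1]^d$. In round $j$ an allocation rule sees $X_j$ and pulls an arm $I_j$. Arm $i$ would yield the reward $Y_{i,j}=f_i(X_j)+\epsilon_{i,j}$. The reward of the pulled arm is revealed, together with the index $j$, at time $t_j=j+d_j$, where $d_j\in[0,\infty]$ has distribution function $G_j$. Thus
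\[
N_n=\#\{j:t_j\le n\}
\]
rewards can be used in round $n+1$, and $\E N_n=q(n)$. Rules may be randomized, and they are not given a horizon.

\textbf{Assumption 1.} For $h=1,\frac12,\frac14,\dots$, partition $[0,1]^d$ into cubes of side $h$, and call their nonempty intersections with $\X$ \emph{cells}. For some $\underline c>0$, every cell has probability at least $\underline c\,h^d$.

This covers a density bounded away from zero on $[0,1]^d$. It also covers discrete covariates, and the classical problem in which $\X$ is one point.

\textbf{Assumption 2.} Let $\rho(x,z)=L\|x-z\|_\infty^\gamma$, with $L>0$ and $0<\gamma\le1$. The vector $f=(f_1,\dots,f_\ell)$ lies in the class $\F$ defined by $|f_i(x)-f_i(z)|\le\rho(x,z)$ for all $i,x,z$.

\textbf{Assumption 3.} The error vectors $(\epsilon_{i,j})_{i\le\ell}$ are i.i.d.\ over $j$ and independent of the covariates, and $\E\exp(\lambda\epsilon_{i,j})\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.

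\textbf{Assumption 4.} The sequence $\mathbf d=(d_j)$ is independent of the covariates, the errors and the random numbers used by the rule.

Put $f^*=\max_if_i$, $\Delta_i=f^*-f_i$ and $A=\max_i\|\Delta_i\|_\infty$. For a tolerance $\tau\ge0$, the regret of round $j$ is
\[
D_j^\tau=(\Delta_{I_j}(X_j)-\tau)_+ .
\]
Ordinary regret is the case $\tau=0$. The criterion of \citet{arya1} is the ratio $R_n=1-\sum_{j\le n}D_j^0/\sum_{j\le n}f^*(X_j)$, and strong consistency means $R_n\to1$ almost surely.

For $u>0$, an arm $i$ and $z\in\X$, let
\[
\phi^u_{i,z}(x)=\bigl(f^*(z)+u-\rho(x,z)-f_i(x)\bigr)_+ .
\]
This is the smallest nonnegative function that can be added to $f_i$, within the class, to make arm $i$ exceed $f^*$ by $u$ at $z$. Define
\begin{equation}\label{program}
C_u(f)=\sum_{i=1}^\ell\inf\Bigl\{\int(\Delta_i-u)_+\,d\eta\;:\;\int(\phi^u_{i,z})^2\,d\eta\ge2\sigma^2\ \text{ for all }z\in\X\Bigr\},
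\end{equation}
where $\eta$ ranges over finite measures on $\X$. This is nonincreasing in $u$, and we put $C_0(f)=\lim_{u\downarrow0}C_u(f)$.

\begin{definition}
The vector $f$ is \emph{separated} if, for some $\Delta_0>0$, every value $\Delta_i(x)$ is either $0$ or at least $\Delta_0$. The pair $(f,\tau)$ is \emph{regular} if $\tau=0$ and $f$ is separated, or if $\tau>0$ and $u\mapsto C_u(f)$ is continuous at $\tau$.
\end{definition}

By monotonicity, every $f\in\F$ is regular with all but countably many $\tau>0$, whether or not its arms cross. The constant of a regular pair is finite. For $\tau>0$, put large atoms on a fine finite net. For separated $f$, a net and atoms depending only on $\Delta_0$ meet the constraints with $\Delta_i(z)\ge\Delta_0$, and atoms in $\{\Delta_i=0\}$ meet the others at no cost.

If $\X$ is one point, then $C_0(f)=\sum_{i:\Delta_i>0}2\sigma^2/\Delta_i$, the Lai--Robbins constant for normal rewards. If $\X=[0,1]$, $\gamma=1$ and $f\equiv(\Delta,0)$, then
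\[
3\sigma^2L/\Delta^2\le C_0(f)\le3\sigma^2L/\Delta^2+2\sigma^2/\Delta .
\]
The left inequality follows by integrating the constraint over $z$. For the right one, take the density $3\sigma^2L/\Delta^3$ and an atom of mass $\sigma^2/\Delta^2$ at each endpoint.

\section{The proposed strategy}\label{strategy}

Our rule $\delta_\tau$ is given $\X$, $L$, $\gamma$, $\sigma$ and $\tau$. In round $j$ it draws an arm $J_j$ uniformly at random and an independent number $U_j$, uniform on $[0,1]$. If $U_j$ does not exceed an \emph{exploration level} $\pi_j$, the round is \emph{exploratory} and $I_j=J_j$. Otherwise the rule pulls the arm it believes best.

List the rounds in the order in which their rewards arrive, breaking ties by round number. Let $X_{(k)},J_{(k)},U_{(k)}$ belong to the $k$th round in the list, and let $Y_{(k)}$ be the reward that arm $J_{(k)}$ would yield in it. Let $m_k$ be the number of rewards that had arrived when that round was played. The only property of the delays that we use is
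\[
m_k<k .
\]
A statistic is \emph{available} if every $Y_{(k)}$ it involves comes from an exploratory round. By selecting indices $k$ according to $U_{(k)}$, the rule forms three samples. A small \emph{pilot} sample decides where to explore. A \emph{test} sample, which accounts for the leading term of the regret, checks the conclusions of the pilot. A large \emph{reserve} sample is collected in full only when this check keeps failing.

A count $N\ge4$ belongs to \emph{stage} $s=\lfloor\log_2N\rfloor$. For $s\ge2$ put
\[
s'=\lceil\sqrt s\,\rceil,\qquad \xi_s=\frac1{\log s},\qquad u_s=\max(\tau-21\xi_s,\,2\xi_s),\qquad v_s=17\xi_s+\max_{s'\le r\le s}u_r .
\]
Let $h_s$ be the largest $h\in\{1,\frac12,\dots\}$ with $Lh^\gamma\le\xi_s/2$. Let $\B_s$ be the set of cells of side $h_s$, and fix a point $z_B$ in each cell $B$. The histogram of a set of indices estimates $f_i$ on $B$ by the average of its $Y_{(k)}$ with $X_{(k)}\in B$ and $J_{(k)}=i$. Empty averages are zero, and ties are broken lexicographically.

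Steps 2--4 below are carried out once for each $s\ge2$, as soon as $2^s$ rewards have arrived.

\begin{enumerate}[Step 1.]
\item \textbf{Initialize.} While $N_n<4$, take $\pi_{n+1}=1$.

\item \textbf{Estimate.} Call $k$ a pilot index if $U_{(k)}\le a_k:=1/(k\sqrt{\log_2(2k)})$. Let $\hat f_{i,s}$ be the histogram on $\B_s$ of the pilot indices $k\le2^s$, with maximum $\hat f^*_s$ over $i$ and maximizer $\hat\imath_s$. Let $\hat P_s(B)$ be the number of these indices with $X_{(k)}\in B$, divided by $\sum_{k\le2^s}a_k$. The reserve estimate $\tilde f_{i,s}$ is the histogram on $\B_s$ of $\{k\le2^s:U_{(k)}\le s^22^{-s-2}\}$. It need not be available.

\item \textbf{Plan the exploration.} For $B,B'\in\B_s$ put
\begin{align*}
\hat c_i(B)&=\bigl(\hat f_s^*(B)-\hat f_{i,s}(B)-u_s-2\xi_s\bigr)_+,\\
\hat\phi_i(B',B)&=\bigl(\hat f^*_s(B')+u_s+4\xi_s-\rho(z_B,z_{B'})-\hat f_{i,s}(B)\bigr)_+ .
\end{align*}
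Let $\hat\eta_i$ minimize $\sum_B\hat c_i(B)\eta(B)$ subject to
\begin{equation}\label{lp}
\sum_B\hat\phi_i(B',B)^2\eta(B)\ge2\sigma^2\ \text{ for all }B',\qquad 0\le\eta(B)\le2\sigma^2/\xi_s^2 .
\end{equation}
The program is feasible because $\hat\phi_i(B',B')\ge\xi_s$. For $x\in B$, put $w_s(x,i)=s^2$ if $\hat c_i(B)=0$ or $\hat P_s(B)=0$. Otherwise put
\[
w_s(x,i)=\min\Bigl\{s^2,\ s^{-1/2}+(1+\xi_s)^2\,\ell\,\hat\eta_i(B)/\hat P_s(B)\Bigr\}.
\]

\item \textbf{Test.} Let $r(k)=\lfloor\log_2\max(m_k,2^{s'})\rfloor$, and define the test sample of arm $i$ by
\[
K_{i}=\bigl\{k:\ 4^{s'}<k\le2^s,\ J_{(k)}=i,\ a_k<U_{(k)}\le w_{r(k)}(X_{(k)},i)/k\bigr\}.
\]
For each $i$ and $B\in\B_s$, put $b(x)=\hat f_s^*(B)+v_s-\rho(x,z_B)$, $\lambda(x)=(b(x)-\hat f_{i,s}(x)-\xi_s)_+$ and
\[
T_{i,B}=\frac1{\sigma^2}\sum_{k\in K_{i}}\Bigl\{\lambda(X_{(k)})\bigl(b(X_{(k)})-Y_{(k)}\bigr)-\tfrac12\lambda(X_{(k)})^2\Bigr\}.
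\]
Stage $s$ is \emph{certified} if both of the following hold for every $B\in\B_s$:
\begin{enumerate}[(i)]
\item for every $i$, $T_{i,B}$ is available and at least $(s+2s')\log2$;
\item for $i=\hat\imath_s(B)$, $\tilde f_{i,s}(B)$ is available and at least $\hat f_s^*(B)-2\xi_s$.
\end{enumerate}

\item \textbf{Select and pull.} In round $n+1$, let $s$ be the stage of $N_n$, and take
\[
\pi_{n+1}=\begin{cases}w_s(X_{n+1},J_{n+1})/N_n&\text{if $s$ is certified,}\\ s^2/N_n&\text{otherwise.}\end{cases}
\]
If the round is not exploratory, pull $\bar\imath_s(X_{n+1})$. Here $\bar\imath_s=\hat\imath_r$ for the latest certified stage $r\in[s-s',s]$. If there is no such stage, $\bar\imath_s$ maximizes $\tilde f_{i,s}$ over $i$ when all of these are available, and equals $\hat\imath_s$ when they are not.
\end{enumerate}

Since $s^{-1/2}\le w_s\le s^2$, a round played at a count $m$ in stage $r$ has exploration level
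\begin{equation}\label{floor}
\pi\ \ge\ w_r(X,J)/m\ \ge\ r^{-1/2}/m .
\end{equation}
As $m_k<k$, the $k$th listed round had level at least $a_k$. Hence the pilot estimates are always available and the rule is well defined.

The design reflects a simple observation. A round that was played with old information was also played with a high exploration level, so it can be thinned afterwards to the level required.

\subsection{Regret of the proposed strategy}

In the next three lemmas, Assumptions 1--4 hold and probabilities are conditional on a delay sequence under which at least $2^s$ rewards arrive. ``Large $s$'' refers to a threshold that does not depend on the delays. Let $\Ev_s$ be the event that
\[
\max_i\|\hat f_{i,s}-f_i\|_\infty\le\xi_s\quad\text{and}\quad\max_{B\in\B_s}|\hat P_s(B)/P_X(B)-1|\le\xi_s .
\]

\begin{lemma}\label{design}
For large $s$, the following hold on $\Ev_s$.
\begin{enumerate}[(a)]
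\item For all $i$ and $z$, $\ \ell^{-1}\int\phi^{u_s+7\xi_s}_{i,z}(x)^2\{w_s(x,i)-s^{-1/2}\}\,P_X(dx)\ge2\sigma^2(1+\xi_s)$.
\item $\ell^{-1}\sum_i\int(\Delta_i(x)-u_s-4\xi_s)_+\,w_s(x,i)\,P_X(dx)\le As^{-1/2}+\dfrac{(1+\xi_s)^2}{1-\xi_s}\,C_{u_s}(f)$.
\item $w_s(x,i)=s^2$ whenever $\Delta_i(x)\le2\xi_s$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{safe}
Let $\tau_s=\max_{s-s'\le r\le s}(v_r+4\xi_r)$. For large $s$,
\[
P\bigl(\Delta_{\bar\imath_s(x)}(x)>\tau_s\text{ for some }x\in\X\bigr)\le2^{-s-\sqrt s/4}.
\]
\end{lemma}

\begin{lemma}\label{power}
For large $s$, with probability at least $1-s^{-3}$, the event $\Ev_s$ occurs and stage $s$ is certified.
\end{lemma}

The lemmas are proved in the Appendix. If $\tau>0$, then $v_r=\tau-4\xi_r$ for large $r$, so $\tau_s=\tau$ for large $s$. If $\tau=0$, then $\tau_s\to0$.

\begin{theorem}\label{upper}
Under Assumptions 1--4, the rule $\delta_\tau$ has the following properties.
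\begin{enumerate}[(a)]
\item If $(f,\tau)$ is regular, there is a sequence $\zeta(N)\to0$, not depending on the delays, such that for every $n\ge0$,
\[
\E(D^\tau_{n+1}\mid\mathbf d)\le\frac{C_\tau(f)+\zeta(N_n)}{1+N_n}.
\]
\item If $(f,\tau)$ is regular, then almost surely on $\{N_n\to\infty\}$,
\[
\sum_{j\le n}D_j^\tau\le(C_\tau(f)+o(1))\sum_{j<n}\frac1{1+N_j}.
\]
\item For every $f\in\F$ and $u>\tau$ there is a constant $M$, not depending on the delays, such that $\E(D^u_{n+1}\mid\mathbf d)\le M\log^2(2+N_n)/(1+N_n)$ for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the delays. Write $N=N_n$ and let $s$ be its stage, so that $N<2^{s+1}$. Since regrets are bounded by $A$, it suffices to consider large $s$. Call stage $s$ \emph{good} if the event of Lemma~\ref{power} occurs and that of Lemma~\ref{safe} does not.

Let $(f,\tau)$ be regular. For large $s$, a gap of at most $\tau_s$ then causes no regret. Also $C_{u_s}(f)\to C_\tau(f)$, and
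\[
(\Delta_i(x)-\tau)_+\le(1+o(1))\,(\Delta_i(x)-u_s-4\xi_s)_+
\]
uniformly in $i$ and $x$. For $\tau>0$ this holds because $u_s+4\xi_s\le\tau$, and for $\tau=0$ it holds by separation. The triple $(X_{n+1},J_{n+1},U_{n+1})$ is independent of the past. In a good stage, Lemma~\ref{design}(b) therefore gives
\begin{equation}\label{good}
\E(D_{n+1}^\tau\mid\text{past},\mathbf d)\le(C_\tau(f)+o(1))/N,
\end{equation}
where the $o(1)$ term depends only on $s$ and the problem. The exploration level never exceeds $s^2/N$. So the exceptional events of Lemmas~\ref{power} and~\ref{safe} add at most
\[
A\,s^{-3}\,s^2/N+A\,2^{-s-\sqrt s/4}=o(1/N)
\]
to the expectation. This proves (a).

By the Borel--Cantelli lemma, almost surely all but finitely many stages are good, so \eqref{good} holds for all large $n$. Let $V_n=\sum_{j\le n}\E(D_j^\tau\mid\text{past},\mathbf d)$. The martingale $\sum_{j\le n}D_j^\tau-V_n$ has predictable variation at most $AV_n$. By the strong law for martingales it is $O(1)+o(V_n)$. Since $N_j\le j$, the series $\sum_j(1+N_j)^{-1}$ diverges, and (b) follows.

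For (c), we have $\tau_s\le u$ for large $s$, and Lemma~\ref{safe} bounds the expectation by $A(s^2/N+2^{-s})$.
\end{proof}

To express these bounds through $q$, we take the delays to be independent, as \citet{arya1} do.

\textbf{Assumption 5.} The delays are mutually independent and $q(n)\to\infty$.

Put $H_n=\sum_{j=0}^{n-1}(1+q(j))^{-1}$. The next definition excludes rules that do well on one problem by neglecting others. For $q(n)=n$ it is the condition of \citet{lai}, applied to lenient regret.

\begin{definition}
A rule is \emph{uniformly good at tolerance $\tau$} if, for all $g\in\F$, $u>\tau$ and $\kappa\in(0,1)$,
\[
\sum_{j\le n}\E_gD_j^u=O\Bigl(\sum_{j<n}(1+q(j))^{\kappa-1}\Bigr),
\]
where $\E_gD^u_j$ is the expected regret when the mean reward functions are $g$.
\end{definition}

\begin{corollary}\label{cor}
Under Assumptions 1--5, $\delta_\tau$ is uniformly good at tolerance $\tau$. If $(f,\tau)$ is regular, then each of
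\[
\limsup_n\,q(n)\,\E D^\tau_{n+1},\qquad\limsup_n\frac1{H_n}\sum_{j\le n}\E D_j^\tau,\qquad\limsup_n\frac1{H_n}\sum_{j\le n}D_j^\tau
\]
is at most $C_\tau(f)$, the last almost surely.
\end{corollary}

\begin{proof}
Since $N_n$ is a sum of independent indicators,
\[
\E\frac1{1+N_n}=\int_0^1\E\,y^{N_n}\,dy\le\int_0^1e^{-q(n)(1-y)}\,dy\le\frac1{q(n)},
\]
and $P(N_n\le q(n)/2)\le e^{-q(n)/8}$. With Theorem~\ref{upper}(a) this gives the first bound. The second follows because $H_n\to\infty$. Theorem~\ref{upper}(c) and Jensen's inequality show that the rule is uniformly good.

For the third bound it suffices to show that $N_n/q(n)\to1$ almost surely. For each $m\ge1$, the times $n$ with $m^2\le q(n)<(m+1)^2$ form a finite, possibly empty, interval. As $\mathrm{Var}\,N_n\le q(n)$, Chebyshev's inequality and the Borel--Cantelli lemma give convergence along the endpoints of these intervals. Monotonicity of $N_n$ extends it to all $n$.
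\end{proof}

\section{Optimality when rewards are lost}

Let $p_j=P(d_j<\infty)$ and $Q(n)=\sum_{j\le n}p_j$. Then $Q(n)-q(n)$ is the expected number of rewards that are pending at time $n$ and will arrive later.

\textbf{Assumption 6.} The errors are $N(0,\sigma^2)$, and $q(n)/Q(n)\to1$.

Suppose, for example, that reward $j$ is lost with probability $1-p_j$ and otherwise has a finite delay with a fixed distribution function $G$. Then $q(n)\ge G(m)(Q(n)-m)$ for every $m$. So the condition on $q$ holds whenever $\sum_jp_j=\infty$, however heavy the tail of $G$.

\begin{theorem}\label{lower}
Suppose Assumptions 1--6 hold. Let a rule, which may depend on $P_X$ and $(G_j)$, be uniformly good at tolerance $\tau\ge0$. Then for every $f\in\F$,
\[
\limsup_n\,q(n)\,\E_fD^\tau_{n+1}\ \ge\ \lim_{u\downarrow\tau}C_u(f).
\]
If $(p_j)$ is nonincreasing, the same bound holds for $\limsup_nH_n^{-1}\sum_{j\le n}\E_fD_j^\tau$. For regular pairs the right side is $C_\tau(f)$, and $\delta_\tau$ attains it.
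\end{theorem}

\begin{proof}
Suppose that the upper limit in question is less than $c<\infty$. We show that $C_u(f)\le c$ for every $u>\tau$.

\emph{The cost of the rewards that arrive.} Let $x_j=\E_fD_j^\tau-c/(1+q(j-1))$. In the first case $x_j\le0$ for large $j$. In the second case the partial sums of $(x_j)$ are bounded above, and we sum by parts using the monotonicity of $(p_j)$. Either way, $\sum_{j\le n}p_jx_j$ is bounded above. Since $q\sim Q\to\infty$ and $p_j\le1$, we have $\sum_{j\le n}p_j/(1+q(j-1))\sim\log q(n)$. Hence the measures
\[
\mu_{i,n}(\cdot)=\sum_{j\le n}p_j\,P_f(I_j=i,\ X_j\in\cdot)
\]
satisfy
\begin{equation}\label{cost}
\sum_i\int(\Delta_i-\tau)_+\,d\mu_{i,n}=\sum_{j\le n}p_j\E_fD_j^\tau\le(c+o(1))\log q(n).
\end{equation}

\emph{The information they must carry.} Fix $\xi>0$ and a finite set $\mathcal Z\subseteq\X$ that is within $\rho$-distance $\xi$ of every point of $\X$. Consider a pair $(i,z)$ with $z\in\mathcal Z$ and $\Delta_i(z)>\tau$. Let $g=g^{i,z}$ agree with $f$ except that
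\[
g_i=f_i+\phi^{\tau+\xi}_{i,z}=\max\{f_i,\ f^*(z)+\tau+\xi-\rho(\cdot,z)\}.
\]
Since $\rho$ is a metric, $g\in\F$. By continuity, $z$ has a neighborhood $O$ on which $\Delta_i-\tau$ is bounded away from zero and on which, under $g$, every arm other than $i$ has gap at least $\tau+3\xi/4$. By Assumption 1, $P_X(O)>0$.

Consider the record of rounds $1,\dots,n$ that contains their covariates, random numbers, arms and delays, and those rewards whose delay is finite. The delay $d_j$ is independent of $(X_j,I_j)$. By the chain rule, the Kullback--Leibler divergence between the laws of this record under $f$ and $g$ is therefore
\[
\mathrm{KL}_n=\frac1{2\sigma^2}\int(\phi^{\tau+\xi}_{i,z})^2\,d\mu_{i,n}.
\]
The Bretagnolle--Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $F$ \citep[Theorem 14.2]{ls20}. Apply it to $F=\{I_{n+1}=i\}$, conditionally on $X_{n+1}\in O$. This gives, for some $c_1>0$ and all $n$,
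\begin{equation}\label{bh}
\E_fD^\tau_{n+1}+\E_gD_{n+1}^{\tau+\xi/2}\ge c_1e^{-\mathrm{KL}_n}.
\end{equation}

Let $y_n$ be the sum of the left sides of \eqref{bh} over the finitely many pairs $(i,z)$, and fix $\kappa\in(0,1/3)$. In both cases $\sum_{j\le n}\E_fD_j^\tau=O(H_n)$. As the rule is uniformly good, $\sum_{j<n}y_j=O(\sum_{j<n}(1+q(j))^{\kappa-1})$. The last series diverges and $q(j)\to\infty$, so $y_n\le(1+q(n))^{2\kappa-1}$ for infinitely many $n$. For every large $n$ of this kind, \eqref{bh} gives
\[
\mathrm{KL}_n\ge(1-3\kappa)\log q(n)\quad\text{for all the pairs simultaneously.}
\]

\emph{A feasible solution.} For such an $n$, let $\eta_i$ be $\mu_{i,n}/\{(1-3\kappa)\log q(n)\}$ plus an atom of mass $2\sigma^2/\xi^2$ at each $z\in\mathcal Z$ with $\Delta_i(z)\le\tau$. The atoms cost nothing, and $\int(\phi_{i,z}^{\tau+\xi})^2d\eta_i\ge2\sigma^2$ for all $i$ and all $z\in\mathcal Z$. If $\rho(z,z')\le\xi$, then $\phi^{\tau+3\xi}_{i,z'}\ge\phi^{\tau+\xi}_{i,z}$. So the $\eta_i$ are feasible in \eqref{program} with $u=\tau+3\xi$. Letting $n\to\infty$ in \eqref{cost} yields $C_{\tau+3\xi}(f)\le c/(1-3\kappa)$. Since $\kappa$ and $\xi$ are arbitrary, the proof is complete.
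\end{proof}

\subsection{Rules that are merely consistent}

The order $1/q(n)$ is not an artifact of the restriction to uniformly good rules. Consistency alone forces it up to a logarithmic factor, as one sees by taking $\psi(y)=1/\{(2+y)\log^2(2+y)\}$ below.

\begin{proposition}
Suppose Assumptions 1--6 hold and $(p_j)$ is nonincreasing. Let a rule satisfy $n^{-1}\sum_{j\le n}D_j^0\to0$ almost surely under every $g\in\F$. Let $f$ have an arm $i$ with $\min_x\Delta_i(x)>0$. Then for every nonincreasing integrable $\psi:[0,\infty)\to(0,\infty)$, almost surely under $f$,
\[
\limsup_n\ \sum_{j\le n}D_j^0\Big/\sum_{j\le n}\psi(Q(j))=\infty .
\]
\end{proposition}

\begin{proof}
Obtain $g$ from $f$ by adding $A+1$ to $f_i$. Almost surely, the frequency of arm $i$ tends to $0$ under $f$ and to $1$ under $g$. Let $F_m$ be the event that no round $j>m$ has $I_j=i$ and $d_j<\infty$. On $F_m$, the likelihood ratio of the record used above is positive, finite and constant after round $m$. So the two laws of the infinite record are equivalent on $F_m$, which forces $P_f(F_m)=0$. By the conditional Borel--Cantelli lemma, $\sum_jp_j1\{I_j=i\}=\infty$ almost surely, and hence $\sum_jp_jD_j^0=\infty$. If the ratio in the statement were bounded by $M$, summation by parts would give $\sum_jp_jD_j^0\le M\sum_jp_j\psi(Q(j))\le M\int_0^\infty\psi<\infty$.
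\end{proof}

\subsection{Consequences for particular delay distributions}

In items 2--4, $f$ is separated, $\tau=0$, and optimality refers to normal errors.

\begin{enumerate}
\item \emph{Loss is the least favorable form of delay.} Suppose the increments of $q$ are at most $1$. Let $d_j=0$ with probability $q(j)-q(j-1)$, and $d_j=\infty$ otherwise. These delays have the given $q$, and $Q=q$. So the bound $C_\tau(f)/q(n)$ holds for all delay distributions with that $q$, and for normal errors it is exact for this one.

\item \emph{The scale of Arya and Yang.} Let $q(n)\sim n^\alpha\log^\beta n$, with $0<\alpha<1$, or with $\alpha=0$ and $\beta>0$. Then $H_n\sim n/\{(1-\alpha)q(n)\}$, so the total regret of $\delta_0$ is at most
\[
\frac{C_0(f)+o(1)}{1-\alpha}\cdot\frac{n^{1-\alpha}}{\log^\beta n}.
\]
This is optimal under Assumption 6 with nonincreasing $(p_j)$. If $\E f^*(X_1)>0$, the strong law turns it into a rate for strong consistency:
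\[
\limsup_n\,n^\alpha(\log n)^\beta\,(1-R_n)\le\frac{C_0(f)}{(1-\alpha)\,\E f^*(X_1)}\quad\text{almost surely.}
\]

\item \emph{Identically distributed delays.} If $p=P(d_1<\infty)>0$, the optimal total regret is $(C_0(f)/p+o(1))\log n$. No moment condition on the delays is needed, and the rule need not know their law.

\item \emph{Late rewards can be much cheaper than lost ones.} Let $t_j=j^2$, so that $q(n)\sim\sqrt n$. Explore at level $j^{-1}\log^2j$, and otherwise follow the histogram on $\B_s$ of the exploratory rewards, where $s$ is the current stage. By Lemma~\ref{hist}, with $S$ of order $\log^3n$, the expected total regret is $O(\log^3n)$. If instead reward $j$ arrives at once with probability $1/(2\sqrt j)$ and is otherwise lost, then again $q(n)\sim\sqrt n$, but the optimal total regret is $(2C_0(f)+o(1))\sqrt n$. Thus the condition $q\sim Q$ cannot be dropped from Theorem~\ref{lower}.
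\end{enumerate}

\section{Conclusion}

The quantity $q(n)$ entered the work of \citet{arya1} as a sufficient condition for consistency. We have shown that it also determines an exact worst-case regret, $C(f)/q(n)$ per round, which a randomized histogram rule attains without knowledge of the delays.

The results have some limits. They are asymptotic for fixed $f$, the remainder terms decay slowly, and we make no claim about small samples or minimax rates. The rule needs the smoothness and noise constants. The lower bounds concern upper limits, normal errors and rules without a horizon. When the arms cross, exactness is proved for positive tolerances outside a countable set. It would be of interest to find the corresponding law when the chance of losing a reward depends on the arm or the covariate.

\appendix
\section{Appendix}

Throughout, the delays are fixed. The order of arrival and the numbers $m_k$ are then nonrandom. By Assumption 4, the quadruples $(X_{(k)},J_{(k)},U_{(k)},Y_{(k)})$ are i.i.d. Write $\epsilon_{(k)}=Y_{(k)}-f_{J_{(k)}}(X_{(k)})$. The estimates and test statistics of Section~\ref{strategy} are functions of these quadruples, so they are well-defined random variables whether or not they are available.

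Let $\Pil$ be the $\sigma$-field generated by the set of pilot indices and their quadruples. The events $\Ev_s$ and the functions $\hat f_{i,s}$, $w_s$, $b$ and $\lambda$ are $\Pil$-measurable. Given $\Pil$, the other quadruples are independent and have their original law, except that $U_{(k)}$ is uniform on $(a_k,1]$.

\subsection{A probability bound for thinned histograms}

\begin{lemma}\label{hist}
Let $s\ge3$, and let $b_1,\dots,b_K\in[0,1]$ be nonrandom with sum $S>0$. Let $\bar f_i$ be the histogram on $\B_s$ of $\{k\le K:U_{(k)}\le b_k\}$. Let $\bar P(B)$ be the number of these indices with $X_{(k)}\in B$, divided by $S$. With probability at least $1-5\ell h_s^{-d}\exp(-c_0Sh_s^d\xi_s^2)$,
\[
\max_i\|\bar f_i-f_i\|_\infty\le\xi_s\quad\text{and}\quad\max_B|\bar P(B)/P_X(B)-1|\le\xi_s .
\]
Here $c_0>0$ depends only on $\underline c$, $\ell$ and $\sigma$.
\end{lemma}

\begin{proof}
Fix $B$ and $i$. By Chernoff's bounds, the second inequality fails for $B$ with probability at most $2\exp(-\xi_s^2SP_X(B)/3)$. The number $\nu$ of selected indices with $X_{(k)}\in B$ and $J_{(k)}=i$ is below $SP_X(B)/(2\ell)$ with probability at most $\exp(-SP_X(B)/(8\ell))$. Given all the $(X_{(k)},J_{(k)},U_{(k)})$, the average of the corresponding $\nu$ errors exceeds $\xi_s/2$ in absolute value with probability at most $2\exp(-\nu\xi_s^2/(8\sigma^2))$. Finally, $f_i$ varies by at most $\xi_s/2$ on $B$. A union bound and Assumption 1 finish the proof.
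\end{proof}

Let $\tilde\Ev_s$ be the event $\max_i\|\tilde f_{i,s}-f_i\|_\infty\le\xi_s$. The pilot sample has $S$ of order $\sqrt s$, and the reserve sample has $S=s^2/4$. Also $1/(h_s^d\xi_s^2)$ is bounded by a power of $\log s$. Hence, for large $s$,
\begin{equation}\label{events}
P(\Ev_s^c)\le\exp(-s^{1/3}),\qquad P(\tilde\Ev_s^c)\le\exp(-s^{3/2}).
\end{equation}

\subsection{The exploration plan}

\begin{proof}[Proof of Lemma~\ref{design}]
Write $u=u_s$ and $\xi=\xi_s$. For $x\in B$ and $z\in B'$, the triangle inequality gives $|\rho(z_B,z_{B'})-\rho(x,z)|\le\xi$. So on $\Ev_s$,
\begin{equation}\label{sandwich}
\phi^{u+\xi}_{i,z}(x)\le\hat\phi_i(B',B)\le\phi^{u+7\xi}_{i,z}(x),\qquad(\Delta_i(x)-u-4\xi)_+\le\hat c_i(B)\le(\Delta_i(x)-u)_+ .
\end{equation}
Since $u\ge2\xi$, part (c) follows.

On $\Ev_s$ the ratio $\hat\eta_i(B)/\hat P_s(B)$ is bounded by a power of $\log s$. Therefore, for large $s$ and $x\in B$,
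\[
w_s(x,i)-s^{-1/2}\ge(1+\xi)^2\,\ell\,\hat\eta_i(B)/\hat P_s(B),
\]
with equality if $\hat c_i(B)>0$. Part (a) follows from this, \eqref{lp}, \eqref{sandwich} and $\hat P_s(B)\le(1+\xi)P_X(B)$. In the same way, using $\hat P_s(B)\ge(1-\xi)P_X(B)$, the left side of (b) is at most
\[
As^{-1/2}+\frac{(1+\xi)^2}{1-\xi}\sum_{i,B}\hat c_i(B)\hat\eta_i(B).
\]

It remains to bound the last sum by $C_u(f)$. Let $\eta$ be feasible for arm $i$ in \eqref{program}, and put $\eta'(B)=\min\{\eta(B),2\sigma^2/\xi^2\}$. Fix $B'$ and let $z=z_{B'}$. Suppose that $\phi^u_{i,z}$ is positive somewhere in a cell $B$ whose mass was reduced. Then $\hat\phi_i(B',B)\ge\xi$ by \eqref{sandwich}, and this cell alone meets the constraint for $B'$. If there is no such cell, then
\[
\sum_B\hat\phi_i(B',B)^2\eta'(B)\ge\int(\phi^u_{i,z})^2\,d\eta\ge2\sigma^2 .
\]
So $\eta'$ is feasible in \eqref{lp}. By \eqref{sandwich} its cost is at most $\int(\Delta_i-u)_+\,d\eta$, which proves (b).
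\end{proof}

\subsection{The arm believed best}

We first record a fact about the reserve sample. Let $s$ be large and $k\le2^s$.
\begin{itemize}
\item If $m_k<2^{s-s'}$, then by Step 1 and \eqref{floor} the $k$th listed round had level at least $s^{-1/2}2^{s'-s}\ge s^22^{-s-2}$.
\item Otherwise $m_k$ lies in a stage $r\in[s-s',s]$, and $r^2/m_k\ge s^22^{-s-2}$.
\end{itemize}
Consequently:
\begin{quote}
$(*)$\quad $\tilde f_{i,s}(B)$ is available if, for each $r\in[s-s',s]$, either stage $r$ is not certified or $w_r(\cdot,i)=r^2$ on $B$.
\end{quote}

\begin{proof}[Proof of Lemma~\ref{safe}]
Fix a stage $r\in[s-s',s]$. Call a pair $(i,B)$, with $B\in\B_r$, \emph{underestimated} if $f_i(z_B)\ge\hat f_r^*(B)+v_r$. This property is $\Pil$-measurable. For such a pair, Assumption 2 gives $f_i\ge b$ on $\X$, so
\[
T_{i,B}\le\frac1{\sigma^2}\sum_{k\in K_i}\bigl\{-\lambda(X_{(k)})\epsilon_{(k)}-\tfrac12\lambda(X_{(k)})^2\bigr\}.
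\]
Given $\Pil$, membership of $K_i$ does not involve the errors. Assumption 3 therefore gives $\E(e^{T_{i,B}}\mid\Pil)\le1$. Apply Markov's inequality to the first underestimated pair, if there is one. It follows that the probability that stage $r$ is certified and has an underestimated pair is at most $2^{-r-2r'}$, where $r'=\lceil\sqrt r\,\rceil$.

For large $s$ we have $r+2r'\ge s+\sqrt s/2$. By \eqref{events}, outside an event of probability at most
\[
(s'+1)\bigl\{2^{-s-\sqrt s/2}+\exp(-(s/2)^{3/2})\bigr\}\le2^{-s-\sqrt s/4},
\]
all the events $\tilde\Ev_r$ with $r\in[s-s',s]$ occur, and no certified stage in this range has an underestimated pair. We work outside that exceptional event.

Suppose that some stage in the range is certified, and let $r$ be the latest. For $x\in B\in\B_r$ we have $f^*(x)\le\hat f^*_r(B)+v_r+\xi_r/2$. Condition (ii) of Step 4 and $\tilde\Ev_r$ give $f_{\hat\imath_r(B)}(x)\ge\hat f_r^*(B)-3\xi_r$. So the gap of $\bar\imath_s(x)$ is at most $v_r+4\xi_r\le\tau_s$.

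If no stage in the range is certified, then by $(*)$ the whole reserve histogram is available. On $\tilde\Ev_s$ its maximizer has gap at most $2\xi_s\le\tau_s$.
\end{proof}

\subsection{The probability of certification}

\begin{proof}[Proof of Lemma~\ref{power}]
Let $\mathcal G\in\Pil$ be the event that $\Ev_r$ occurs for all $r\in[s',s]$ and that the sum of $1/k$ over the pilot indices in $(4^{s'},2^s]$ is at most $1$. This sum has mean at most $\sum_{k>4^{s'}}k^{-2}\le4^{-s'}$. So by \eqref{events} and Markov's inequality,
\[
P(\mathcal G^c)+P(\tilde\Ev_s^c)\le s\exp(-s^{1/6})+4^{-s'}+\exp(-s^{3/2})=o(s^{-3}).
\]

\emph{Condition (ii).} Work on $\mathcal G\cap\tilde\Ev_s$, and let $i=\hat\imath_s(B)$. On $B$ we have $\Delta_i\le2\xi_s\le2\xi_r$ for every $r\in[s-s',s]$. By Lemma~\ref{design}(c) and $(*)$, the estimate $\tilde f_{i,s}(B)$ is available. It is at least $f_i(z_B)-\xi_s\ge\hat f_s^*(B)-2\xi_s$.

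\emph{Availability in condition (i).} Let $4^{s'}<k\le2^s$. If $m_k\ge2^{s'}$, then $r(k)$ is the stage of $m_k$. By \eqref{floor}, the round had level at least $w_{r(k)}/m_k\ge w_{r(k)}/k$. If $m_k<2^{s'}$, then $r(k)=s'$, and for large $s$ the level was at least
\[
(s')^{-1/2}2^{-s'}\ge(s')^24^{-s'}\ge w_{r(k)}/k .
\]
So every index in $K_i$ comes from an exploratory round.

\emph{The size of $T_{i,B}$.} Fix $i$ and $B$, and work on $\mathcal G$. For $r\in[s',s]$ we have $\xi_s\le\xi_r\le2\xi_s$, and hence $v_s-3\xi_s\ge u_r+7\xi_r$. The event $\Ev_s$ then gives, for large $s$,
\begin{equation}\label{lam}
\phi_{i,z_B}^{u_r+7\xi_r}\ \le\ \phi_{i,z_B}^{v_s-3\xi_s}\ \le\ \lambda\ \le\ (b-f_i)_+\ \le\ A+\tau+1 .
\end{equation}
In particular $\lambda(b-f_i)\ge\lambda^2$, so
\[
T_{i,B}\ge\frac1{\sigma^2}\sum_{k\in K_i}\bigl\{\tfrac12\lambda(X_{(k)})^2-\lambda(X_{(k)})\epsilon_{(k)}\bigr\}.
\]

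Put $\theta=s^{-1/2}$ and $y(x)=\theta(1-\theta)\lambda(x)^2/(2\sigma^2)$. By \eqref{lam}, $y=O(\theta)$ uniformly, so $1-e^{-y}\ge(1-O(\theta))\,\theta\lambda^2/(2\sigma^2)$. Consider a non-pilot index $k\in(4^{s'},2^s]$, and write $r=r(k)$. We have $a_k\le r^{-1/2}/k$ because $r\le\log_2k$, and $w_r/k\le s^24^{-s'}\le1$ for large $s$. Thus, given $\Pil$ and $X_{(k)}=x$, the index $k$ lies in $K_i$ with probability at least $\{w_r(x,i)-r^{-1/2}\}/(\ell k)$. By conditional independence and Assumption 3,
\begin{align*}
\E(e^{-\theta T_{i,B}}\mid\Pil)
&\le\prod_k\Bigl[1-\frac1{\ell k}\int(1-e^{-y(x)})\bigl\{w_{r(k)}(x,i)-r(k)^{-1/2}\bigr\}P_X(dx)\Bigr]\\
&\le\exp\Bigl\{-(1-O(\theta))\,\theta\,(1+\xi_s)\sum_k\frac1k\Bigr\},
\end{align*}
where $k$ runs over the non-pilot indices in $(4^{s'},2^s]$. The second inequality uses \eqref{lam} and Lemma~\ref{design}(a) at stage $r(k)$.

On $\mathcal G$ we have $\sum_k1/k\ge(s-2s')\log2-2$. Since $\theta s'$ and $\theta^2s$ are bounded, Markov's inequality gives
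\[
P\bigl(T_{i,B}<(s+2s')\log2\bigm|\Pil\bigr)\le\exp\bigl\{-\xi_s\sqrt s\,\log2+O(1)\bigr\}.
\]
The number of pairs $(i,B)$ is at most $\ell h_s^{-d}$, which is bounded by a power of $\log s$. So condition (i) fails on $\mathcal G$ with probability $o(s^{-3})$, and the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arya and Yang(2020)]{arya1} Arya, S. and Yang, Y. (2020). Randomized allocation with nonparametric estimation for contextual multi-armed bandits with delayed rewards. \emph{Statistics \& Probability Letters} 164. arXiv:1902.00819.

\bibitem[Arya and Yang(2021)]{arya2} Arya, S. and Yang, Y. (2021). To update or not to update? Delayed nonparametric bandits with randomized allocation. \emph{Stat} 10. arXiv:2005.13078.

\bibitem[Auer et~al.(2002)]{auer} Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47, 235--256.

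\bibitem[Combes et~al.(2017)]{combes} Combes, R., Magureanu, S. and Proutiere, A. (2017). Minimal exploration in structured stochastic bandits. \emph{NeurIPS}.

\bibitem[Dong and Ma(2023)]{dong} Dong, K. and Ma, T. (2023). Asymptotic instance-optimal algorithms for interactive decision making. \emph{ICLR}.

\bibitem[Graves and Lai(1997)]{graves} Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization} 35, 715--743.

\bibitem[Joulani et~al.(2013)]{joulani} Joulani, P., Gy\"orgy, A. and Szepesv\'ari, C. (2013). Online learning under delayed feedback. \emph{ICML}.

\bibitem[Lai and Robbins(1985)]{lai} Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics} 6, 4--22.

\bibitem[Lancewicki et~al.(2021)]{lancewicki} Lancewicki, T., Segal, S., Koren, T. and Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. \emph{ICML}.

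\bibitem[Lattimore and Szepesv\'ari(2017)]{ls17} Lattimore, T. and Szepesv\'ari, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls20} Lattimore, T. and Szepesv\'ari, C. (2020). \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Liu et~al.(2026)]{liu} Liu, Y., Chen, Y. and Huang, L. (2026). Lipschitz bandits with arbitrary feedback delays. arXiv:2608.15036.

\bibitem[Magureanu et~al.(2014)]{magureanu} Magureanu, S., Combes, R. and Proutiere, A. (2014). Lipschitz bandits: regret lower bounds and optimal algorithms. \emph{COLT}.

\bibitem[Manegueu et~al.(2020)]{manegueu} Manegueu, A. G., Vernade, C., Carpentier, A. and Valko, M. (2020). Stochastic bandits with arm-dependent delays. \emph{ICML}.

\bibitem[Masoudian et~al.(2022)]{masoudian} Masoudian, S., Zimmert, J. and Seldin, Y. (2022). A best-of-both-worlds algorithm for bandits with delayed feedback. \emph{NeurIPS}.

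\bibitem[Merlis and Mannor(2021)]{merlis} Merlis, N. and Mannor, S. (2021). Lenient regret for multi-armed bandits. \emph{AAAI}.

\bibitem[Perchet and Rigollet(2013)]{perchet} Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. \emph{Annals of Statistics} 41, 693--721.

\bibitem[Robbins(1952)]{robbins} Robbins, H. (1952). Some aspects of the sequential design of experiments. \emph{Bulletin of the American Mathematical Society} 58, 527--535.

\bibitem[Vernade et~al.(2017)]{vernade} Vernade, C., Capp\'e, O. and Perchet, V. (2017). Stochastic bandit models for delayed conversions. \emph{UAI}.

\bibitem[Yang and Zhu(2002)]{yangzhu} Yang, Y. and Zhu, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. \emph{Annals of Statistics} 30, 100--121.

\bibitem[Zhan et~al.(2025)]{zhan} Zhan, J., Han, Y. and Zhang, Z. (2025). Last-iterate analyses of FTRL with the 1/2-Tsallis entropy in stochastic bandits. arXiv:2510.22819.

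\end{thebibliography}

\end{document}
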